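# Sawtooth Boosting: Linear Convergence with Prescribed Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rätsch et al. gave a convergence theorem, without a rate, for ε-Boost, a stagewise Boosting algorithm for ℓ₁-constrained regression. We show that the same problem can be solved at a *linear* rate, with the same base learner and with hypothesis coefficients that are fixed in advance. This holds for every finite hypothesis class, with no uniqueness or non-degeneracy assumption. If the dual problem has sharpness $\mu$ and a $d$-dimensional solution set, a small relative error $\delta$ is reached in $O((d+1)\mu^{-2}\log(1/\delta))$ rounds. In terms of these parameters no deterministic algorithm does better, even one that re-optimizes all coefficients.

## 1 Introduction

A stagewise Boosting algorithm calls a base learner once per round, gives the returned hypothesis a coefficient, and changes the earlier coefficients only by a common factor. Rätsch, Warmuth, Mika, Onoda, Lemm and Müller [18] derived such an algorithm, ε-Boost, from the exponential barrier method. Their Theorem 4 states that, for a finite hypothesis class, it converges to a solution of the ℓ₁-constrained regression problem with ε-insensitive loss. Later stagewise methods have error $O(T^{-1/2})$ after $T$ rounds [19, 11, 24]. For problems of this type with a unique dual solution, $O(1/T)$ is known [21]. The methods known to us that converge linearly on all such problems revise individual coefficients.

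This paper has three results.

(a) On a problem with two examples, no choice of barrier parameters and step sizes makes the iteration behind ε-Boost faster than $1/T$ (Section 4).

(b) A stagewise algorithm whose coefficients follow a sawtooth pattern has error $e^{-\Omega(T)}$ for every finite class (Theorem 6). One coefficient sequence serves all problems and keeps the $T^{-1/2}$ guarantee as well. Approximate base learners are also covered.

(c) The number of rounds in Theorem 6 is optimal, up to an absolute constant, among all deterministic algorithms (Theorem 9).

The appendix carries (b) over to a bias term, an adaptive tube size and margin maximization.

## 2 Boosting and Linear Programming

We first fix the notation and then review the known rates. Unmarked norms and distances are Euclidean.

### 2.1 Ensembles, Weights and Duality

We are given $N$ examples with labels $\mathbf y\in\mathbb R^N$, a finite class $\mathcal H$ of real-valued hypotheses and a constant $C'>0$. A function is identified with its vector of values on the examples. The ensembles $f=\sum_j\alpha_jh_j$ with $\|\boldsymbol\alpha\|_1\le C'$ form the polytope $\mathcal F=C'\operatorname{conv}(\pm\mathcal H)$. The problem in [18, Theorem 4] is

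$$v=\min_{f\in\mathcal F}R(f),\qquad R(f)=\frac1N\sum_{n=1}^N\max(0,|y_n-f_n|-\varepsilon).\tag{1}$$

We only use that $R$ can be written as

$$R(f)=\max_{p\in Q}\langle p,r(f)\rangle,\qquad r(f)=c-Bf,\tag{2}$$

with a polytope $Q$, a vector $c$ and a matrix $B$. For $\varepsilon>0$ take $r(f)=(\mathbf y-f-\varepsilon\mathbf 1,\ f-\mathbf y-\varepsilon\mathbf 1)$ and $Q=[0,1/N]^{2N}$. For $\varepsilon=0$ take $r(f)=\mathbf y-f$ and $Q=[-1/N,1/N]^N$.

A point $p\in Q$ defines example weights $B^\top p$. By the minimax theorem, $v=\max_{p\in Q}G(p)$, where

$$G(p)=\min_{f\in\mathcal F}\langle p,r(f)\rangle=\langle p,c\rangle-C'\max_{h\in\mathcal H}|\langle h,B^\top p\rangle|.$$

As in [18], the class is accessed through a base learner

$$L(w)\in\operatorname*{argmax}_{h\in\mathcal H}|\langle h,w\rangle|,\tag{3}$$

which may break ties arbitrarily.

### 2.2 Sharpness and Degeneracy

Fix positive bounds $\Lambda\ge\max_{f\in\mathcal F}\|r(f)\|$ and $D\ge\operatorname{diam}Q$. Errors are measured relative to $\Lambda D$. For (1) one can take

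$$\Lambda D=2\big(\|\mathbf y\|_\infty+C'\max_h\|h\|_\infty+\varepsilon\big).$$

Let $W=\{p\in Q:G(p)=v\}$ be the dual solution set, and let $d=\dim W$.

**Lemma 1 (Hoffman [9]).** *There is a number $\mu\in(0,\frac12]$ such that*

$$v-G(p)\ge\mu\Lambda\operatorname{dist}(p,W)\qquad\text{for all }p\in Q.\tag{4}$$

*Proof.* Hoffman's theorem says that the distance to the solution set of a finite feasible system of linear inequalities is at most a constant times the largest violation. The set $W$ is defined by the inequalities of $Q$ together with $\langle p,r(\pm C'h)\rangle\ge v$ for $h\in\mathcal H$. At $p\in Q$ the largest violation is $v-G(p)$. □

We call any such $\mu$ a *sharpness* of the problem.

### 2.3 Known Rates

Conditional gradient steps on a smoothed loss give error $O(T^{-1/2})$ [19, 11, 24]. So does averaging the hypotheses generated by a dual subgradient method [20, 12, 13]. The relation between these views and Boosting is discussed in [2, 5]. Supittayapornpong, Huang and Neely [21] obtain $O(1/T)$ for polyhedral problems with a unique multiplier by starting the average late. Our algorithm also restarts the average.

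Linear rates are known in other settings:

- Forward steps converge linearly for certain fixed smooth losses without the norm constraint [17], and for a target in the interior of the feasible set [3].
- Away steps and related methods [6, 10] remove weight from individual earlier hypotheses.
- Column generation [16] terminates, and cutting plane methods [22] converge linearly. Both obtain the ensemble by solving a linear program over the collected hypotheses.
- Restarted first-order methods for linear programs [7, 1] multiply by the matrix of all hypotheses.
- The subgradient method converges linearly *in the dual* under (4) [8, 20, 23].

The last result concerns the example weights. It does not say that the ensemble built along the way is accurate, which is what Boosting needs.

## 3 Subgradient Optimization

This section collects two standard facts. Here and in the proofs of Section 5.2 we rescale $r$ and $Q$ so that $\Lambda=D=1$.

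### 3.1 The Iteration

In round $t$, let $h_t=\pm L(B^\top p_t)$, with the sign that makes $\langle h_t,B^\top p_t\rangle\ge0$. Put $r_t=r(C'h_t)$. Given a coefficient $a_t>0$, set

$$p_{t+1}=\Pi_Q(p_t+a_tr_t),\tag{5}$$

where $\Pi_Q$ is the projection onto $Q$. For problem (1) this just clips each coordinate.

Since $\langle p_t,r_t\rangle=G(p_t)$, we have

$$\langle p_t,r_t\rangle\le v-\mu\operatorname{dist}(p_t,W).\tag{6}$$

This is the only property of the base learner that the upper bounds use. We also have $\langle q,r(f)\rangle\ge v$ for all $q\in W$ and $f\in\mathcal F$. As projections are non-expansive, every $q\in Q$ satisfies

$$\|p_{t+1}-q\|^2\le\|p_t-q\|^2-2a_t\langle r_t,q-p_t\rangle+a_t^2.\tag{7}$$

### 3.2 Convergence of the Weights

Let $\lambda=\sqrt{1-\mu^2}$.

**Proposition 2 (along the lines of [8]).** *If $\operatorname{dist}(p_t,W)\le s$ and $a_t=\mu s$, then $\operatorname{dist}(p_{t+1},W)\le\lambda s$.*

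*Proof.* Let $x=\operatorname{dist}(p_t,W)$, and apply (7) to the point of $W$ nearest to $p_t$. By (6), the new squared distance is at most $x^2-2\mu^2sx+\mu^2s^2$. This is convex in $x$. Its values at $0$ and $s$ are $\mu^2s^2$ and $\lambda^2s^2$, and $\mu\le\lambda$. □

### 3.3 The Ensemble of a Block

A *block* is a set of consecutive rounds. Its *mass* is $A=\sum a_t$, and its *ensemble* is $f=\frac{C'}A\sum a_th_t\in\mathcal F$. If the block moves the dual point from $P$ to $P'$, its *drift* is $u=(P'-P)/A$. By (5), $\|u\|\le1$.

**Lemma 3 (cf. [12, 13]).** *For every block and every $q\in Q$,*

$$\langle q,r(f)\rangle-v\le\langle u,q-P\rangle+A/2.\tag{8}$$

*In particular $R(f)-v\le\|u\|+A/2$. Moreover, $R(f)-v\le(1+\sum a_t^2)/(2A)$.*

*Proof.* Sum (7) over the block. Since $r$ is affine and $\langle p_t,r_t\rangle\le v$,

$$2A\big(\langle q,r(f)\rangle-v\big)\le\|P-q\|^2-\|P'-q\|^2+\sum a_t^2.$$

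The right side is at most $2\langle P'-P,q-P\rangle+A^2$, which gives (8). It is also at most $1+\sum a_t^2$. Maximizing over $q$ gives the two bounds on $R(f)$. □

So we need a block of small mass that returns almost exactly to its starting point.

## 4 A Limit of Barrier Weights

We first show that tuning ε-Boost cannot give a linear rate. In the pseudocode of [18], every round has its own coefficient. Once the normalization to $\|\boldsymbol\alpha\|_1=C'$ is active, a round with $\varepsilon=0$ has the form

$$f_{t+1}=(1-\eta_t)f_t\pm\eta_tC'L(w_t),\qquad w_{t,n}=\psi_t(y_n-f_{t,n}),\tag{9}$$

with $\eta_t\in[0,1]$ and $\psi_t(x)=\tanh(x/2\beta_t)$. Zigzagging of such iterations under line search is classical [4]. The following example allows every step size rule.

**Proposition 4.** *Let $N=2$, $\mathbf y=(1,0)$, $\varepsilon=0$, $C'=1$ and $\mathcal H=\{(1,\pm1),(\frac12,\pm3)\}$, so that $v=0$. Run (9) from any $f_0\in\mathcal F$ with $f_0\ne\mathbf y$. Allow arbitrary signs, arbitrary $\eta_t\in[0,1]$, and arbitrary odd non-decreasing functions $\psi_t$ that vanish only at $0$. Then $R(f_T)\ge1/(c_0+26T)$ for all $T$, where $c_0$ depends only on $f_0$.*

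*Proof.* The residual $x=\mathbf y-f$ of any $f\in\mathcal F$ has $x_1\ge0$. Define

$$V(x)=\max\{x_1,\ (11x_1+x_2)/12,\ (11x_1-x_2)/12\}.$$

Then $0<V(x)\le2R(f)$ for $x\ne0$. A round replaces $x$ by $x'=(1-\eta)x+\eta\rho$, where $\rho=\mathbf y\mp L(w)$. Write $V=V(x)>0$ and $V'=V(x')$.

Suppose $\rho\ne(0,\pm1)$. Then $\rho$ is one of $(2,\pm1)$, $(\frac12,\pm3)$, $(\frac32,\pm3)$. All three linear forms in $V$ exceed $\frac15$ at these points, so $V'\ge\min(V,\frac15)$.

Suppose $\rho=(0,\pm1)$. Then the learner chose one of $(1,\pm1)$, so $|w_1|+|w_2|\ge\frac12|w_1|+3|w_2|$. As $w\ne0$, this gives $|w_2|<|w_1|$. Hence $|x_2|\le x_1=V$, and therefore

$$V'\ge(1-\eta)V,\qquad 12V'\ge|x_2'|\ge\eta-(1-\eta)V.$$

It follows that $13V'\ge\eta\ge1-V'/V$.

In both cases $V'>0$ and $1/V'\le1/V+13$. Induction proves the claim with $c_0=2/V(\mathbf y-f_0)$. □

## 5 Sawtooth Boosting for Regression

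### 5.1 The Algorithm

We replace the barrier weights by the update (5) and use blocks of $m$ rounds. Let $\theta=\lambda^{m/2}$. Over one block the coefficients decay by the factor $\theta^2$. At the start of the next block they jump up by the factor $1/\theta$. Thus every block after the first starts very close to $W$, compared with its own mass.

> **Algorithm 1: Sawtooth Boosting**
>
> **arguments:** sharpness $\mu$, block length $m$, last block index $M$, bounds $\Lambda,D$
>
> Choose any $p\in Q$ and set $\lambda=\sqrt{1-\mu^2}$
> **for** $k=0,\dots,M$
> &emsp;**for** $i=0,\dots,m-1$
> &emsp;&emsp;$h_i:=\pm L(B^\top p)$, signed so that $\langle h_i,B^\top p\rangle\ge0$
> &emsp;&emsp;$a_i:=\mu\,(D/\Lambda)\,\lambda^{\,i+km/2}$
> &emsp;&emsp;$p:=\Pi_Q\big(p+a_i\,r(C'h_i)\big)$
> &emsp;**endfor**
> &emsp;$f_k:=C'\sum_ia_ih_i\big/\sum_ia_i$
> **endfor**
> **return** the $f_k$ with the smallest loss $R(f_k)$

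For problem (1), a round takes $O(N)$ arithmetic operations besides the call to $L$. There is no line search. The returned ensemble always has the coefficients $C'\lambda^i(1-\lambda)/(1-\lambda^m)$, $i=0,\dots,m-1$.

### 5.2 Convergence

If $W$ is a single point, a block that starts and ends near $W$ has small drift. Otherwise a block may travel along $W$, and its ensemble may be poor. The key observation is that the drifts of different blocks form almost obtuse angles, so at most $2d$ of them can be large. We use a quantitative form of Rankin's bound [15], with the usual Gram matrix proof.

**Lemma 5.** *Let $z_1,\dots,z_{2d+1}$ lie in a $d$-dimensional Euclidean space, and let $\eta>0$. If $\langle z_j,z_k\rangle\le\eta$ for all $j\ne k$, then $\min_k\|z_k\|^2\le d(2d+1)\eta$.*

*Proof.* Let $M=2d+1$ and $s=\min_k\|z_k\|^2$. We may assume $d\ge1$ and $\eta':=\eta/s<1$.

Let $\Gamma$ be the Gram matrix of the normalized vectors. Each off-diagonal entry $x$ lies in $[-1,\eta']$, so $x^2\le\eta'-(1-\eta')x$. These entries sum to at least $-M$, since $\Gamma$ is positive semidefinite. As $\Gamma$ has trace $M$ and rank at most $d$,

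$$M^2/d\le\sum_{j,k}\Gamma_{jk}^2\le2M+M^2\eta'.$$

Thus $\eta'\ge1/d-2/M=1/(dM)$. □

**Theorem 6.** *Let $\mathcal H$ be finite and let the base learner satisfy (3). Let the problem have sharpness $\mu$ and a dual solution set of dimension $d$. Run Algorithm 1 with $M\ge2d+1$ and $m\ge9/\mu^2$. Then, after $T=(2d+2)m$ rounds, the best ensemble $f$ found satisfies*

$$R(f)-v\le\Lambda D\,\frac{2d+2}{\mu}\,\exp\Big(-\frac{\mu^2T}{16(d+1)}\Big).\tag{10}$$

*In particular, for $0<\delta<1$, error $\delta\Lambda D$ is reached in $O\big((d+1)\mu^{-2}\log\frac{d+1}{\mu\delta}\big)$ rounds.*

*Proof.* Let block $k$ have starting point $P_k$, mass $A_k$ and drift $u_k$. Note that $\theta\le e^{-\mu^2m/4}<\frac18$.

*Step 1: scales.* Round $i$ of block $k$ has coefficient $\mu\theta^k\lambda^i$. If $\operatorname{dist}(P_k,W)\le\theta^k$, then $m$ applications of Proposition 2 give $\operatorname{dist}(P_{k+1},W)\le\theta^{k+2}$. Since $\operatorname{dist}(P_0,W)\le1$, induction yields

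$$\operatorname{dist}(P_k,W)\le\theta^{k+1}\qquad(k\ge1).\tag{11}$$

Summing the coefficients gives $A_k=\theta^k(1-\theta^2)(1+\lambda)/\mu$. Hence

$$A_{k+1}=\theta A_k,\qquad\theta^k\le A_k\le2\theta^k/\mu.\tag{12}$$

*Step 2: the drifts are almost obtuse.* Let $1\le j<k$, and let $q$ be the point of $W$ nearest to $P_j$. Then

$$q-P_k=-A_ju_j+(q-P_j)-(P_k-P_{j+1}).$$

By (11) and (12),

$$\|q-P_j\|\le\theta A_j,\qquad\|P_k-P_{j+1}\|\le\sum_{i>j}A_i\le\tfrac87\theta A_j.$$

Apply (8) to block $k$ and this $q$. Its left side is non-negative because $q\in W$. Using $\|u_k\|\le1$ and $A_k\le\theta A_j$, we obtain

$$0\le-A_j\langle u_j,u_k\rangle+\big(1+\tfrac87+\tfrac12\big)\theta A_j.$$

Therefore $\langle u_j,u_k\rangle\le3\theta$.

*Step 3: the drifts are almost parallel to $W$.* Let $z_k$ be the orthogonal projection of $u_k$ onto the $d$-dimensional space $\operatorname{span}(W-W)$. Both endpoints of block $k\ge1$ satisfy (11), so

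$$\|u_k-z_k\|\le(\theta^{k+1}+\theta^{k+2})/A_k\le2\theta.$$

Consequently $\langle z_j,z_k\rangle\le3\theta+4\theta^2\le4\theta$ for $1\le j<k$.

*Step 4: one block is accurate.* By Lemma 5, some $k\in\{1,\dots,2d+1\}$ has

$$\|z_k\|\le\sqrt{4d(2d+1)\theta}\le(2d+1)\sqrt\theta/\mu.$$

For this block, Lemma 3 and (12) give

$$R(f_k)-v\le\|z_k\|+2\theta+\theta/\mu\le(2d+2)\sqrt\theta/\mu,$$

where we used $2\theta+\theta/\mu\le2\theta/\mu\le\sqrt\theta/\mu$. Finally $\sqrt\theta\le e^{-\mu^2m/8}$, which gives (10). □

The optimal coefficient vectors also form a polyhedron. By Hoffman's theorem, the distance of the output $\boldsymbol\alpha$ from this set is at most a problem-dependent constant times $R(f)-v$. So the coefficients approach the solution set at the same linear rate.

Usually $\mu$ and $d$ are unknown. The next statement needs neither of them, nor a time horizon.

**Corollary 7.** *There is one infinite sequence of coefficients, in units of $D/\Lambda$, with one partition into blocks, for which the following holds. For every problem as in Theorem 6 and every $T\ge16$, the best block ensemble $f$ completed in the first $T$ rounds of (5) satisfies*

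$$\frac{R(f)-v}{\Lambda D}\le\min\Big\{\frac4{\sqrt T},\ \frac{4(d+1)}\mu\exp\Big(-\frac T{2^{12}\tau}\Big)\Big\},$$

*where $\tau=(d+1)\mu^{-2}\lceil\log_2(1/\mu)\rceil^2\lceil\log_2(2d+2)\rceil^2$.*

*Proof.* The sequence consists of epochs $e=1,2,\dots$. Epoch $e$ begins with one block of $2^e$ rounds with coefficient $2^{-e/2}$. Then, for each pair $(j,l)$ of positive integers, it runs Algorithm 1 from the current point with sharpness $2^{-j}$, with $M=2^l-1$ and with $m=\lfloor2^{e-l}/(jl)^2\rfloor$. Pairs with $m=0$ are skipped.

Epoch $e$ has at most $2^e(1+(\pi^2/6)^2)<4\cdot2^e$ rounds. So by round $T$ an epoch with $2^e>T/16$ is complete. By Lemma 3, its first block has error at most $2^{-e/2}\le4/\sqrt T\le1$. This also proves the second bound when $T<2^{12}\tau$, since that bound then exceeds $1$.

For $T\ge2^{12}\tau$, consider the run in this epoch with $j=\lceil\log_2(1/\mu)\rceil$ and $l=\lceil\log_2(2d+2)\rceil$. Then $\mu/2<2^{-j}\le\mu$ and $2d+2\le2^l<4(d+1)$. Hence

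$$4^{-j}m\ge\frac T{256\tau}-\frac14\ge\max\Big\{9,\frac T{512\tau}\Big\}.$$

Theorem 6, applied with sharpness $2^{-j}$, gives the second bound. □

Corollary 5 of [18] considers base learners that only guarantee, for some $K\ge1$,

$$|\langle L(w),w\rangle|\ge\frac1K\max_{h\in\mathcal H}|\langle h,w\rangle|.\tag{13}$$

Such a learner needs room in the norm constraint. Indeed, adding all $h/K$ to $\mathcal H$ does not change $\mathcal F$, and the learner may then return only these scaled hypotheses. In that case no algorithm converges to the optimum unless some solution has norm at most $C'/K$. With strict inequality, the linear rate survives.

**Corollary 8.** *Assume (13) in place of (3), and suppose that some optimal ensemble has $\|\boldsymbol\alpha\|_1=C_0<C'/K$. Then Theorem 6 and Corollary 7 hold with $\mu$ replaced by $\kappa\mu$, where $\kappa=(C'/K-C_0)/(C'-C_0)$.*

*Proof.* Let $G_C$ denote $G$ with $C'$ replaced by $C$. It is affine in $C$. The optimal ensemble of norm $C_0$ shows that $G_{C_0}\le v$ on $Q$. By (13),

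$$\langle p_t,r_t\rangle\le G_{C'/K}(p_t)=(1-\kappa)G_{C_0}(p_t)+\kappa G(p_t)\le v-\kappa\big(v-G(p_t)\big).$$

Together with (4), this is (6) with $\kappa\mu$ in place of $\mu$. □

### 5.3 Optimality

By Proposition 2, accurate weights take only $O(\mu^{-2}\log(1/\delta))$ rounds. We now show that an accurate ensemble really costs $d+1$ times as much.

Consider any deterministic algorithm that accesses $\mathcal H$ through (3) and outputs a combination of the returned hypotheses with $\|\boldsymbol\alpha\|_1\le C'$. Its memory and computation are unrestricted, and it may know $\mu$ and $d$.

**Theorem 9.** *Let $0<\mu\le\frac1{64}$, let $d\ge0$ be an integer, and let $0<\delta\le(\mu^2/(d+1))^4$. Suppose the algorithm makes at most*

$$2^{-16}(d+1)\mu^{-2}\ln(1/\delta)$$

*calls. Then there are a problem (1) and a base learner (3) for which its output has $R(f)-v>\delta\Lambda D$. The problem has $\varepsilon=0$, a finite class, sharpness $\mu$ and $\dim W=d$.*

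In this range of $\delta$, the bound matches Theorem 6 up to an absolute constant. The proof uses a resisting oracle with fresh orthogonal directions, as in [14]. It is run in $d+1$ stages, each of which hides a new direction.

*Proof.* Put

$$\nu=16\mu,\qquad\omega=\sqrt{1+64\nu^2},\qquad\ell=\lfloor2^{-14}\mu^{-2}\ln(1/\delta)\rfloor,\qquad S=(d+1)\ell.$$

The number inside the floor exceeds $1$, so the algorithm makes at most $S/2$ calls. Using $\ln(1/\delta)\le4\delta^{-1/4}$, we also have

$$\omega^\ell\le e^{32\nu^2\ell}\le\delta^{-1/2},\qquad S\le2^{-12}\delta^{-1/2}.\tag{14}$$

Take $N=2S+1$, $C'=1$ and $\mathbf y=(2,0)\in\mathbb R\times\mathbb R^{2S}$. Scaling $Q$ changes neither $\mu$ nor the relative error. So we use $Q=[-1,1]^N$, $D=2\sqrt N$ and $R(f)=\|\mathbf y-f\|_1$.

Fix a symmetric polytope $E\subset\mathbb R^{2S}$ that contains the unit ball and lies in the ball of radius $2$. The norm $\|w\|_E=\max_{u\in E}\langle u,w\rangle$ lies between $\|w\|$ and $2\|w\|$.

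*Step 1: the class.* A call with weights $(w_0,w)$ generates two *probes*, $w$ and $-w$. After the algorithm stops, we add zero probes until there are $S$ probes $q_1,\dots,q_S$. They are divided into $d+1$ stages of length $\ell$.

At the start of stage $k$, orthonormal vectors $z_1,\dots,z_{k-1}$ have been defined. Let

$$\mathcal C_k=\{x:\langle x,z_j\rangle\ge0\text{ for all }j<k\}.$$

For a probe $q_t$ of stage $k$, let $\hat q_t$ be its projection onto $\mathcal C_k$, normalized to length one. Put $\hat q_t=0$ if the projection vanishes. Then $\hat q_t$ maximizes $\langle\cdot,q_t\rangle$ over the vectors of $\mathcal C_k$ of length at most one, and it lies in $\operatorname{span}(q_t,z_1,\dots,z_{k-1})$.

Choose a unit vector $e_t$ orthogonal to $q_1,\dots,q_t,e_1,\dots,e_{t-1}$, and set

$$g_t=\tfrac12e_t+2\nu\hat q_t.$$

At the end of stage $k$, let $z_k$ be the unit vector in the direction of $\sum_{i=1}^\ell\omega^ie_{(k-1)\ell+i}$. By construction,

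$$\langle\hat q_t,e_s\rangle=0\qquad\text{for all }s\ge t.\tag{15}$$

Let $\mathcal C=\mathcal C_{d+1}$. Let $\mathcal G$ consist of $g_1,\dots,g_S$ and the vertices of the polytope $\mathcal C\cap\nu E$. All these vectors have length at most $1$. Define

$$\mathcal H=\{(1,g):g\in\mathcal G\}\cup\{(0,u):u\text{ is a vertex of }E\}.$$

The residuals $\mathbf y\pm h$ have length at most $\Lambda:=4$.

*Step 2: the answers.* After processing the two probes of a call, the learner returns the best hypothesis among the $(0,u)$ and the $(1,g_s)$ constructed so far. We check that this satisfies (3) for the final class.

Let $q_t$ belong to stage $k$. Every later $g_s$, and every vertex of $\mathcal C\cap\nu E$, is the sum of a vector orthogonal to $q_t$ and a vector of $\mathcal C_k$ of length at most $2\nu$. Its inner product with $q_t$ is therefore at most $2\nu\langle\hat q_t,q_t\rangle=\langle g_t,q_t\rangle$. So both the maximum and the minimum of $\langle g,w\rangle$ over $\mathcal G$ are attained by vectors already constructed. The same then holds for the maximum of $|w_0+\langle g,w\rangle|$.

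*Step 3: the hidden directions.* Let $t=(k-1)\ell+i$ with $1\le i\le\ell$. For $j<k$ we have $\langle g_t,z_j\rangle\ge0$, because $\hat q_t\in\mathcal C_k$. For $j>k$ we have $\langle g_t,z_j\rangle=0$, by (15). For $j=k$, (15) and the Cauchy–Schwarz inequality give

$$\Big\langle g_t,\sum_{i'=1}^\ell\omega^{i'}e_{(k-1)\ell+i'}\Big\rangle\ge\frac{\omega^i}2-2\nu\Big(\sum_{i'<i}\omega^{2i'}\Big)^{1/2}\ge\omega^i\Big(\frac12-\frac{2\nu}{\sqrt{\omega^2-1}}\Big)=\frac{\omega^i}4.$$

The sum on the left has length at most $\sqrt\ell\,\omega^\ell$. So by (14),

$$\langle g_t,z_k\rangle\ge\frac{\sqrt\delta}{4\sqrt\ell}.\tag{16}$$

In particular $\mathcal G\subset\mathcal C$.

*Step 4: the parameters.* The polar cone $\mathcal C^\circ$ is generated by $-z_1,\dots,-z_d$. Consider the $d$-dimensional set

$$W'=\{(1,w):w\in\mathcal C^\circ,\ \|w\|_E\le1\}\subset Q.$$

The dual objective is

$$G(w_0,w)=2w_0-\max\Big\{\max_{g\in\mathcal G}|w_0+\langle g,w\rangle|,\ \|w\|_E\Big\}.$$

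On $W'$ we have $\langle g,w\rangle\in[-1,0]$, so $G\ge1$ there. Since $0\in\operatorname{conv}\mathcal G$, the ensemble $(1,0)$ is feasible, and it has loss $1$. Hence $v=1$ and $W'\subset W$.

Now take any $(w_0,w)\in Q$ and put $\gamma=1-G(w_0,w)$. Let $w'$ be the projection of $w$ onto $\mathcal C^\circ$, and let $x=\|w-w'\|$. The vector $w-w'$ is the projection of $w$ onto $\mathcal C$. Since $\operatorname{conv}\mathcal G$ contains all vectors of $\mathcal C$ of length at most $\nu$, we get $\max_g\langle g,w\rangle\ge\nu x$. Therefore

$$\gamma\ge(1-w_0)+\nu x,\qquad\gamma\ge\|w\|_E-1.$$

It follows that $\|w'\|_E\le1+\gamma+2x$. Scaling $w'$ into the unit ball of $\|\cdot\|_E$ moves it by at most $\gamma+2x$. Thus

$$\operatorname{dist}\big((w_0,w),W'\big)\le(1-w_0)+x+(\gamma+2x)\le2\gamma+\frac{3\gamma}\nu\le\frac{4\gamma}\nu=\frac\gamma{\mu\Lambda}.$$

So $W=W'$ and (4) holds.

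*Step 5: the error.* Let

$$z=\frac{z_1+\dots+z_{d+1}}{4\sqrt{d+1}},\qquad p=(1,-z)\in Q,\qquad\eta=\frac{\sqrt\delta}{16\sqrt S}.$$

Then $\|z\|=\frac14$, and Step 3 gives $\eta\le\langle g_t,z\rangle\le\frac14$ for every $t$. Also $|\langle u,z\rangle|\le\frac12$ for $u\in E$. Hence every returned hypothesis $h$ has $|\langle h,p\rangle|\le1-\eta$.

The output $f$ therefore satisfies $R(f)\ge\langle p,\mathbf y-f\rangle\ge1+\eta$. Finally $\Lambda D=8\sqrt{2S+1}<14\sqrt S$, so (14) gives

$$\frac{R(f)-v}{\Lambda D}>\frac{\sqrt\delta}{224\,S}>\delta.\qquad\square$$

The hard problems have a number of examples proportional to the number of calls. Theorem 9 thus concerns bounds in terms of $\mu$, $d$ and $\delta$. When $N$ is small, cutting plane methods may need fewer calls.

## 6 Conclusion

The regression problem of [18] can be solved at a linear rate without ever revising an individual coefficient. It suffices to let the coefficients decay and jump in a fixed pattern, and to keep the best block. Dual degeneracy costs a factor $d+1$, and no deterministic algorithm avoids this factor.

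The results are theoretical. The sharpness depends on the data and can be very small, in which case the $T^{-1/2}$ bound of Corollary 7 is the better one for a long time. The analysis assumes exact arithmetic, and the coefficients span $O\big((d+1)\log\frac{d+1}{\mu\delta}\big)$ binary orders of magnitude. We have not proved the lower bound for randomized algorithms.

## A Extensions

Theorem 6 and its corollaries use only the form (2). They therefore hold for the following problems from [18], each with its own $\mu$ and $d$. In each case $Q$ is a box with one additional linear constraint, so the projection can be computed by sorting.

### A.1 A Bias Term

By linear programming duality, $\min_bR(f+b\mathbf 1)$ has the form (2) with $Q$ replaced by $\{p\in Q:\langle B^\top p,\mathbf 1\rangle=0\}$. The bias is found by one scalar minimization per block.

### A.2 An Adaptive Tube

For $\nu\in(0,1)$, let $\varepsilon\ge0$ be a variable and add the penalty $\nu\varepsilon$ to the loss. Minimizing over $\varepsilon$ gives (2) with $r(f)=(\mathbf y-f,\ f-\mathbf y)$ and $Q=\{p\in[0,1/N]^{2N}:\langle p,\mathbf 1\rangle\le\nu\}$.

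### A.3 Margin Maximization

For labels $y_n=\pm1$ and $C'=1$, let $Q$ be the probability simplex and $r(f)_n=-y_nf_n$. Then $-R(f)$ is the minimum margin of $f$. Hence Sawtooth Boosting approaches the maximum margin at a linear rate for every finite, complementation closed class.
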